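\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Ex}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{From vanishing initialization, lightly damped Muon\\ learns balanced factorizations at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient flow balances the layers of a matrix factorization $M\approx W_L\cdots W_1$ because of a conservation law. The corresponding law for Muon presupposes exactly aligned layers, so it does not say where Muon goes from a random start. We study the discrete, momentum-free iteration at any depth and any widths, for targets with a spectral gap at the narrowest width $r$. In the limit of vanishing random initialization and small, slowly varying steps, we prove three facts:
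\begin{enumerate}
\item All layers align with each other and with the top $r$ singular vectors of the target. For the flow that governs this early phase we obtain power-law alignment rates.
\item For $\mu\le r$, the $\mu$-th singular value of the model at time $t$ is $\min(t^L,s_\mu)$, where $s_\mu$ is that of the target. No method with the same spectral step lengths has asymptotically lower loss at any time.
\item If the orthogonalization is damped by an arbitrarily small fixed amount relative to the step size, the layers stay balanced throughout training, and annealing yields an asymptotically balanced global minimizer. No damping is needed for two layers when the target is square and the model is exactly- or over-parameterized, or when the width equals the rank of the target.
\end{enumerate}
The last statement proves, in those regimes, the prediction of Rhee, Simon and Karkada that Muon learns balanced solutions. Its core is an energy argument showing that Muon's oscillations around learned modes cause no drift along the solution manifold.
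\end{abstract}

\section{Introduction}

Muon \cite{jordan} updates each weight matrix along its orthogonalized gradient. Without momentum, the rule is
\begin{equation}
\Delta W=-\eta\,\msign_\eps(\nabla_W\Ls),\qquad \msign_\eps(G)=G\,(G^\top G+\eps^2I)^{-1/2}. \tag{Muon}
\end{equation}
For $\eps=0$ we mean the exact polar factor $\msign(G)=UV^\top$, where $G=U\Sigma V^\top$ is a compact SVD. For $\eps>0$ we call the rule \emph{damped}. We apply it to the factorization problem
\[
\Ls(W_1,\dots,W_L)=\tfrac12\|M-W_L\cdots W_1\|_F^2,\qquad L\ge2 .
\]
This problem has a manifold of solutions. The one an optimizer picks determines the hidden representation that the model learns.

For $L=2$, Rhee, Simon and Karkada \cite{rhee} predict from toy models and experiments that Muon aligns the two factors, grows all modes at one speed, and ends at a balanced solution. A proof faces two obstacles. First, $\msign$ is discontinuous at the low-rank saddles, so the usual saddle-avoidance theorems do not apply there. Second, a mode that has reached its target keeps taking full-size steps while the larger modes grow. Any systematic bias in these steps would move the weights a macroscopic distance along the solution manifold, however small the learning rate.

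We overcome both. Under the assumptions of Section~\ref{sec:setup}, training proceeds as follows:
\begin{enumerate}
\item[(1)] Near the origin the iterates follow a volume-preserving flow. Almost every trajectory of this flow aligns all layers with the top modes of the target (Section~\ref{sec:align}).
\item[(2)] The loss then falls as fast as the step lengths permit. Saturated modes oscillate without drifting, provided the rule is damped or we are in one of two interpolating two-layer settings (Section~\ref{sec:after}).
\item[(3)] Geometric annealing turns the oscillation into convergence (Section~\ref{sec:schedule}).
\end{enumerate}

\begin{center}
\begin{tabular}{p{0.44\textwidth}p{0.44\textwidth}}
\toprule
\textbf{Gradient flow} & \textbf{Muon, in the limit of Theorem~\ref{thm:main}}\\
\midrule
The time to leave the origin diverges as the initialization vanishes. & Mode $\mu$ is learned at time $s_\mu^{1/L}$.\\[4pt]
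Balance follows from an exact conservation law. & Balance, in the cases of part (b), follows from alignment and from cancellation in the oscillations.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Setup, notation and main results}\label{sec:setup}

Let $\theta=(W_1,\dots,W_L)$ with $W_j\in\R^{d_j\times d_{j-1}}$. Write $W_{j:i}=W_j\cdots W_i$ and $\Phi(\theta)=W_{L:1}$. The target has SVD $M=\sum_\mu s_\mu u_\mu v_\mu^\top$ with $s_1\ge s_2\ge\cdots$, padded with zeros. Throughout, we assume
\begin{equation}\label{eq:assume}
s_r>s_{r+1},\qquad\text{where } r=\min_{0\le j\le L}d_j .
\end{equation}
This holds for almost every target. Other singular values may be repeated.

We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, $A^+$ for the pseudoinverse, and $|A|=(A^\top A)^{1/2}$. For tuples, $\|\theta\|=\max_j\|W_j\|$. The unit ball of this norm is $\mathbb B$, and its dual norm is $N(G)=\sum_j\|G_j\|_*$. The map $\msign_\eps$ acts layer by layer. Define
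\[
G_j(R,\theta)=W_{L:j+1}^\top\,R\,W_{j-1:1}^\top,\qquad G(\theta)=G(M-\Phi(\theta),\theta)=-\nabla\Ls(\theta).
\]
Each $G_j$ factors through every width, so $\rank G_j\le r$. The letters $c,C$ denote positive constants that may change from line to line.

The initialization is $\theta^{(0)}=\alpha\xi$, where $\xi$ has any fixed distribution with a density, such as a Gaussian. Time is accumulated step length: $t_0=\alpha$ and $t_{k+1}=t_k+\eta_k$. The iteration is
\begin{equation}\label{eq:iter}
\theta^{(k+1)}=\theta^{(k)}+\eta_k\msign_{\eps_k}G(\theta^{(k)}),\qquad \eps_k=\beta\,\eta_k\,t_k^{L-2}.
\end{equation}
Exact Muon is $\beta=0$. One step changes the gradient by $O(\eta_kt_k^{L-2})$, so $\beta$ measures the damping relative to a single step.

We call a schedule \emph{$\gamma$-slow} if $\sum_k\eta_k=\infty$ and
\[
0<\eta_k\le\gamma t_k,\qquad |\eta_{k+1}/\eta_k-1|\le\gamma .
\]
Examples are a constant step $\eta\le\gamma\alpha$ and the warm-up $\eta_k=\gamma t_k$.

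A \emph{frame system} $E=(E_0,\dots,E_L)$ consists of matrices $E_j\in\R^{d_j\times r}$ with orthonormal columns, where $E_0=[v_1\cdots v_r]$ and $E_L=[u_1\cdots u_r]$. Put
\[
S(t)=\diag\big(\min(t,s_\mu^{1/L})\big)_{\mu\le r},\qquad \Phi^\star(t)=E_L\,S(t)^L\,E_0^\top .
\]

\begin{theorem}[The limit trajectory]\label{thm:main}
Fix the widths, a target satisfying \eqref{eq:assume}, $\beta\ge0$ and $T>s_1^{1/L}$. Run \eqref{eq:iter} with a $\gamma$-slow schedule, and let $\alpha\to0$ and $\gamma\to0$ at any relative rate. The following limits hold in probability.
\begin{enumerate}
\item[(a)] \emph{The model.} $\displaystyle\max_{t_k\le T}\|\Phi(\theta^{(k)})-\Phi^\star(t_k)\|\to0$.
\item[(b)] \emph{The layers.} Suppose that
\begin{enumerate}
\item[(i)] $\beta>0$; or
\item[(ii)] $\beta=0$, $L=2$, and either $d_0=d_2\le d_1$ or $d_1=\rank M$.
\end{enumerate}
Then, with the minimum taken over frame systems,
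\[
\min_E\ \max_{t_k\le T}\ \max_j\ \big\|W_j^{(k)}-E_j\,S(t_k)\,E_{j-1}^\top\big\|\to0 .
\]
\item[(c)] \emph{The solution.} There is $\gamma_0>0$, depending only on the fixed data, with the following property. Suppose the schedule switches to $\eta_{k+1}=(1-\gamma_0)\eta_k$ once $t_k\ge T$. With probability tending to one, the iterates then converge geometrically to a global minimizer. In cases (i) and (ii), this minimizer satisfies $W_{j+1}^\top W_{j+1}-W_jW_j^\top\to0$ for all $1\le j<L$.
\end{enumerate}
\end{theorem}

Part (a) is optimal at all times simultaneously. By von Neumann's trace inequality, its equality case, and \eqref{eq:assume},
\begin{equation}\label{eq:opt}
\Phi^\star(t)\ \text{is the unique minimizer of }\|M-X\|_F\text{ over }\{X:\rank X\le r,\ \|X\|\le t^L\}.
\end{equation}
Any method with $\|\Delta W_j\|\le\eta_k$ has $\|\theta\|\le t+o(1)$ at time $t$. Its loss is therefore at least $\Ls_\star(t)-o(1)$, where $\Ls_\star(t)=\frac12\|M-\Phi^\star(t)\|_F^2$.

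Near the origin the residual is close to $M$, which leads to the \emph{early-time flow}
\begin{equation}\label{eq:flow}
\dot\theta=b(\theta):=\msign G(M,\theta).
\end{equation}
By a \emph{solution} we mean a Lipschitz curve with $\|\dot\theta\|\le1$ such that, for each $j$, $\dot W_j=b_j(\theta)$ at almost every time at which $\rank G_j(M,\theta)=r$. Let $\mathcal A$ be the set of perfectly aligned tuples $(E_jE_{j-1}^\top)_{j=1}^L$, with $E$ a frame system.

\begin{theorem}[Alignment]\label{thm:align}
Assume \eqref{eq:assume} and let $\lambda=1-s_{r+1}/s_r$. For Lebesgue-almost every initial point, \eqref{eq:flow} has a unique solution on $[0,\infty)$, and as $t\to\infty$:
\begin{enumerate}
\item[(a)] $\dist(\theta(t)/t,\mathcal A)=O(t^{-\lambda})$. If $s_{r+1}>0$, this distance is of order exactly $t^{-\lambda}$.
\item[(b)] If $L=2$, $d_0=d_2=n$ and $d_1\ge n+2$, the largest principal angle $\chi$ between the row space of $W_2$ and the column space of $W_1$ satisfies $\sin^2\chi\asymp t^{-4}$.
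\end{enumerate}
The implied constants depend on the initial point.
\end{theorem}

The squared misalignments $t^{-2\lambda}$ and $t^{-4}$ are the two laws that \cite{rhee} derived in vector toy models.

\section{Related work}

\paragraph{Muon in matrix factorization.}
The predictions we prove are those of \cite{rhee}. For aligned weights the problem decouples into scalars, and uniform growth is known for two layers \cite{vasudeva,dragutinovic}. Sabanayagam and Lucey \cite{sabanayagam} derive it at any depth, assuming both alignment and balance at initialization. The form of the limit curve is thus known. What is new here is that the discrete algorithm selects it from a random start.

Two works prove results from random initialization. Ma et al.\ \cite{ma} obtain condition-number-free convergence for the symmetric problem $M\approx UU^\top$, where balance is not an issue, using a large first step. Kang et al.\ \cite{kang} prove near-uniform growth for a smoothed two-layer flow with one factor initialized at zero. Our damped orthogonalization is their smoothing, with a parameter that vanishes with the step size.

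\paragraph{Gradient descent from small initialization.}
Gradient flow conserves $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ \cite{ach,du} and learns modes sequentially \cite{saxe,lll}. In homogeneous networks, its early direction approaches a KKT point of a correlation function \cite{kumar}. Section~\ref{sec:rank} starts from the analogous fact for Muon, using the known link between Muon and the Frank--Wolfe method \cite{pethick}. The work there lies in excluding every KKT point that is not a global maximizer.

\paragraph{Oscillations of normalized methods.}
Exact Muon with a constant step typically fails to converge even on quadratics \cite{gonon,jawanpuria}. Arora, Li and Panigrahi \cite{alp} analyze the oscillations of normalized gradient descent near a manifold of minimizers. The energy in Lemma~\ref{lem:nodrift} follows the idea behind period-two theorems for symmetric threshold networks and their convex extensions \cite{goles,poljak}. For exact Muon that idea is not enough, since the update can jump at a singular gradient. We add an algebraic argument that locks the updates of the two layers together.

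\section{Learning dynamics once the layers are aligned}\label{sec:after}

This section proves Theorem~\ref{thm:main}(a) and (b). It uses Theorem~\ref{thm:align}(a) and Lemma~\ref{lem:stat}, which are proved independently in Section~\ref{sec:align}.

Fix sequences $\alpha\to0$ and $\gamma\to0$ and their schedules. It suffices to show that, for almost every $\xi$, each subsequence has a further subsequence along which the conclusions hold. So fix $\xi$ outside the null set of Theorem~\ref{thm:align}. Interpolate linearly so that $\theta(t_k)=\theta^{(k)}$, and keep $\theta(t)$ constant on $[0,\alpha]$. These curves are $1$-Lipschitz. We may therefore assume that they converge uniformly on $[0,T]$ to a $1$-Lipschitz curve $\bar\theta=(\bar W_j)$ with $\bar\theta(0)=0$. Our task is to identify $\bar\theta$.

\subsection{The loss falls as fast as possible}

Put $\rho(t)=t+\alpha\|\xi\|$, so that $\|\theta(t)\|\le\rho\le Ct$ for $t\ge\alpha$. Since $\sigma^2/\sqrt{\sigma^2+\eps^2}\ge\sigma-\eps$, we have $\ip{G}{\msign_\eps G}\ge N(G)-Lr\eps$. During one step, $G$ changes by $O(\eta_kt_k^{L-2})$. Hence, for almost every $t\in[\alpha,T]$,
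\begin{equation}\label{eq:descent}
\tfrac{d}{dt}\Ls(\theta(t))\le-N(G(\theta(t)))+C\gamma\rho^{L-1}.
\end{equation}
For $Z\in\mathbb B$ define
\[
h(Z)=\ip{M}{\Phi(Z)},\qquad \gap(R,Z)=N(G(R,Z))-\ip{G(R,Z)}{Z}\ge0 .
\]
By homogeneity, $\ip{G(R,Z)}{Z}=L\ip{R}{\Phi(Z)}$. The maximum of $h$ on $\mathbb B$ is $h_\star=s_1+\dots+s_r$, and it is attained on $\mathcal A$. We call $Z\in\mathbb B$ \emph{stationary} if $\gap(M,Z)=0$.

\paragraph{Before the first mode saturates.}
Suppose $\rho^L\le s_r$. Let $Z=\theta/\rho$, $R=M-\Phi(\theta)$, and
\[
\Delta=\frac{\Ls(\theta)-\Ls_\star(\rho)}{\rho^L}=h_\star-h(Z)+\tfrac12\rho^L\big(\|\Phi(Z)\|_F^2-r\big)\ \ge0 .
\]
Substitute $N(G(\theta))=\rho^{L-1}\gap(R,Z)+\frac L\rho\ip{R}{\Phi(\theta)}$ into \eqref{eq:descent}. This gives
\begin{equation}\label{eq:Delta}
\rho\dot\Delta\le-\gap(R,Z)+\tfrac L2\rho^L\big(\|\Phi(Z)\|_F^2-r\big)+C\gamma\le-\gap(R,Z)+C\gamma,
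\end{equation}
because $\Phi(Z)$ is a contraction of rank at most $r$.

By Lemma~\ref{lem:stat}, $h$ takes finitely many values at stationary points. Fix $\delta>0$ so small that none of them lies in $[h_\star-2\delta,h_\star)$. Then $\gap(M,\cdot)$ has a positive minimum on $\{Z\in\mathbb B:\delta/2\le h_\star-h(Z)\le2\delta\}$. Since $R=M+O(\rho^L)$, there is $\rho_\delta>0$ such that, for small $\gamma$,
\begin{equation}\label{eq:barrier}
\dot\Delta<0\quad\text{whenever }\rho\le\rho_\delta\text{ and }\delta\le\Delta\le\tfrac32\delta .
\end{equation}

Now consider the rescaled curves $t\mapsto\alpha^{-1}\theta(\alpha(1+t))$. On bounded time intervals, their step sizes and their rescaled damping $\eps_k/\alpha^{L-1}$ tend to zero, and the residual tends to $M$. Among matrices of rank at most $r$, the map $(G,\eps)\mapsto\msign_\eps G$ is continuous wherever the rank equals $r$. So every limit of the rescaled curves solves \eqref{eq:flow} from $\xi$. By Theorem~\ref{thm:align}, there is a fixed $t_\delta$ such that $\Delta(\alpha t_\delta)<\delta$ far enough along the sequence.

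By \eqref{eq:barrier}, $\Delta\le\delta$ from then until $\rho=\rho_\delta$. By \eqref{eq:Delta}, $\Delta$ then increases by at most $C\gamma\log(T/\rho_\delta)\to0$ before $\rho^L$ reaches $s_r$. Since $\delta$ is arbitrary, the excess loss of the limit,
\[
\Ex(t)=\Ls(\bar\theta(t))-\Ls_\star(t)\ge0,
\]
vanishes on $[0,s_r^{1/L}]$.

\paragraph{After the first mode saturates.}
The times $s_\mu^{1/L}$, $\mu\le r$, cut $(0,T)$ into open intervals, which we call \emph{phases}. In each phase the \emph{active} modes, those with $s_\mu>t^L$, are $\mu=1,\dots,a$ for a fixed $a$. Consider a phase after the first. Put $Z=\bar\theta/t$, $R=M-\Phi(\bar\theta)$, and
\[
\kappa_\mu=1-u_\mu^\top\Phi(Z)v_\mu\ge0,\qquad \kappa=\sum_{\mu\le a}\kappa_\mu .
\]
Fix a layer $j$, and let $A=Z_{L:j+1}$ and $B=Z_{j-1:1}$. Pair $G_j$ with the contraction $A^\top\big(\sum_{\mu\le a}u_\mu v_\mu^\top\big)B^\top$. This gives
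\[
\|G_j(\bar\theta)\|_*\ge t^{L-1}\sum_{\mu\le a}(u_\mu-p_\mu)^\top R\,(v_\mu-q_\mu),\qquad p_\mu=(I-AA^\top)u_\mu,\quad q_\mu=(I-B^\top B)v_\mu .
\]
Both $\|A^\top u_\mu\|$ and $\|Bv_\mu\|$ are at least $1-\kappa_\mu$. Therefore
\[
\|p_\mu\|^2\le u_\mu^\top p_\mu\le2\kappa_\mu,\qquad \|q_\mu\|^2\le v_\mu^\top q_\mu\le2\kappa_\mu .
\]
Also $\|u_\mu-\Phi(Z)v_\mu\|^2\le2\kappa_\mu$, so $Rv_\mu=(s_\mu-t^L)u_\mu+O(\sqrt{\kappa_\mu})$, and likewise for $R^\top u_\mu$. Finally $u_\mu^\top Rv_\mu\ge s_\mu-t^L$. Each summand is thus at least $s_\mu-t^L-C\kappa_\mu$. Summing over layers,
\[
N(G(\bar\theta))\ge Lt^{L-1}\sum_{\mu\le a}(s_\mu-t^L)-C\kappa=-\dot\Ls_\star-C\kappa .
\]
The limit of \eqref{eq:descent} now gives $\dot\Ex\le C\kappa$.

If $a=0$, then $\kappa=0$. Otherwise, let $M^-=M-(s_a-t^L)\sum_{\mu\le a}u_\mu v_\mu^\top$. The matrix $\Phi^\star(t)$ still solves the problem in \eqref{eq:opt} with $M^-$ in place of $M$. Expanding the square yields $\Ex\ge(s_a-t^L)\,t^L\kappa$. By Gr\"onwall's inequality, $\Ex$ vanishes throughout a phase if it vanishes at its start. By continuity and induction, $\Ex\equiv0$ on $[0,T]$. Then \eqref{eq:opt} gives $\Phi(\bar\theta(t))=\Phi^\star(t)$, which proves Theorem~\ref{thm:main}(a). \qed

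\paragraph{Active modes are balanced.}
For $\mu\le r$ let $\tau_\mu=s_\mu^{1/L}$ and $e_{j,\mu}=\tau_\mu^{-j}\,\bar W_{j:1}(\tau_\mu)\,v_\mu$. We have $e_{0,\mu}=v_\mu$, $e_{L,\mu}=u_\mu$ and $\|\bar W_j(\tau_\mu)\|\le\tau_\mu$, so all the $e_{j,\mu}$ are unit vectors. The function $e_{j,\mu}^\top\bar W_j(t)e_{j-1,\mu}$ is $1$-Lipschitz and rises from $0$ to $\tau_\mu$ on $[0,\tau_\mu]$. It therefore equals $t$ there. As $\|\bar W_j(t)\|\le t$, the vectors $e_{j,\mu},e_{j-1,\mu}$ form a singular pair of $\bar W_j(t)$ with singular value $t$.

For small $t$, the contraction $t^{-j}\bar W_{j:1}(t)$ maps each $v_\mu$ to the unit vector $e_{j,\mu}$. It is thus isometric on the span of $v_1,\dots,v_r$, and $E_j=[e_{j,1}\cdots e_{j,r}]$ defines a frame system. In a phase with $a$ active modes we obtain the orthogonal block decomposition
\begin{equation}\label{eq:blocks}
\bar W_j(t)=\Big(t\sum_{\mu\le a}e_{j,\mu}e_{j-1,\mu}^\top\Big)\oplus\bar W_j^\flat(t).
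\end{equation}
The symbol $\flat$ will always mark the lower diagonal block.

To prove Theorem~\ref{thm:main}(b), it remains to show that $\bar\theta^\flat$ is constant in each phase. Continuity across phases then gives $\bar W_j(t)=E_jS(t)E_{j-1}^\top$. In the first phase, $G_j(\bar\theta)$ has rank $r$ and polar factor $E_jE_{j-1}^\top$. By continuity of $\msign$ at rank $r$, this is the velocity of $\bar W_j$, so $\bar\theta^\flat=0$. In later phases the loss gives no information, since it is constant along the solution manifold. We have to look at individual steps.

\subsection{Separating the saturated modes}

The gradient of the saturated modes is tiny and may be nearly singular. Its polar factor is unstable under additive perturbations, but it is stable under multiplicative ones. For $\eps=0$, bounds of this kind are due to Li \cite{li}.

\begin{lemma}\label{lem:mult}
If $\|A\|,\|B\|\le\frac14$, then for every $G$ and every $\eps\ge0$,
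\[
\|\msign_\eps((I+A)G(I+B))-\msign_\eps(G)\|\le C(\|A\|+\|B\|),
\]
where $C$ depends only on the dimensions.
\end{lemma}

\begin{proof}
Along a path of constant rank, work in bases where $G=\Sigma\oplus0$ with $\Sigma=\diag(\sigma_\mu)\succ0$. The derivative of $O=\msign G$ has blocks
\begin{equation}\label{eq:dpolar}
\dot O^{11}_{\mu\nu}=\frac{\dot G_{\mu\nu}-\dot G_{\nu\mu}}{\sigma_\mu+\sigma_\nu},\qquad \dot O^{21}=\dot G^{21}\Sigma^{-1},\qquad \dot O^{12}=\Sigma^{-1}\dot G^{12},\qquad \dot O^{22}=0 .
\end{equation}
On the path $G_s=(I+sA)G(I+sB)$ we have $\dot G_s=A_sG_s+G_sB_s$ with $\|A_s\|\le2\|A\|$ and $\|B_s\|\le2\|B\|$. Every entry in \eqref{eq:dpolar} is then at most $\|A_s\|+\|B_s\|$ in absolute value. This proves the case $\eps=0$.

For $\eps>0$, $\msign_\eps G$ is the top block of $\msign\binom{G}{\eps I}$. The perturbation multiplies this stacked matrix by $(I+A)\oplus(I+B)^{-1}$ on the left and by $I+B$ on the right, so the same argument applies.
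\end{proof}

Given $(R,\theta)$, define the cyclic products $\Omega_j=W_{j:1}R^\top W_{L:j+1}$ on $\R^{d_j}$ for $0\le j\le L$. We call $(R_*,\theta_*)$ a \emph{split point of order $a$} if there are $a$-dimensional subspaces $F_j\subset\R^{d_j}$ such that, for the decompositions $F_j\oplus F_j^\perp$, the matrix $R_*$ and all layers are block diagonal with invertible upper blocks, and every $\Omega_j$ vanishes on $F_j^\perp$.

\begin{lemma}\label{lem:split}
Near a split point there are smooth matrix functions $T_j(R,\theta)$, equal to $I$ at that point, such that $\tilde W_j=T_jW_jT_{j-1}^{-1}$ and $\tilde R^\top=T_0R^\top T_L^{-1}$ are block diagonal. The matrix $T_j^{-\top}G_j(R,\theta)T_{j-1}^\top$ is then block diagonal, with lower block
\[
g_j=G_j(\tilde R^\flat,\tilde\theta^\flat).
\]
Within distance $\delta$ of the split point, $(\msign_\eps G_j)^\flat=\msign_\eps g_j+O(\delta)$, uniformly in $\eps\ge0$.
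\end{lemma}

\begin{proof}
Let $\Pi_j$ be the spectral projector of $\Omega_j$ for its eigenvalues near zero. It is smooth. At the split point it equals the orthogonal projector $\Pi_j^*$ onto $F_j^\perp$. The identities $W_j\Omega_{j-1}=\Omega_jW_j$ and $R^\top\Omega_L=\Omega_0R^\top$ imply $W_j\Pi_{j-1}=\Pi_jW_j$ and $R^\top\Pi_L=\Pi_0R^\top$. Take
\[
T_j=\Pi_j^*\Pi_j+(I-\Pi_j^*)(I-\Pi_j).
\]
Then $T_j\Pi_j=\Pi_j^*T_j$, which gives the block structure. Also $G_j(\tilde R,\tilde\theta)=T_j^{-\top}G_j(R,\theta)T_{j-1}^\top$. The last claim is Lemma~\ref{lem:mult}.
\end{proof}

\subsection{Oscillations cause no drift along the solution manifold}\label{sec:osc}

Fix a time $t_*$ in a phase with $a<r$, and let $\theta_*=\bar\theta(t_*)$. By \eqref{eq:blocks} and part (a), $\theta_*^\flat$ minimizes the smaller factorization problem with target $M^\flat$ and narrowest width $r-a$. Its gradient vanishes, so $(M-\Phi(\theta_*),\theta_*)$ is a split point of order $a$. Let $H$ be the Hessian of the smaller problem at $\theta_*^\flat$.

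Near $\theta_*^\flat$, the product map $\Phi$ is a submersion onto the manifold of matrices of rank $r-a$. Indeed, varying the last and the first layer produces every tangent vector $X\Phi+\Phi Y$. On this manifold, $\frac12\|M^\flat-\cdot\|_F^2$ has a positive definite Hessian at the truncated SVD: its eigenvalues are $1$ and $1\pm s_\nu/s_\mu$ with $a<\mu\le r<\nu$. Consequently
\begin{equation}\label{eq:range}
H\succeq0,\qquad \range H=\range D\Phi(\theta_*^\flat)^\top,\qquad D\Phi\text{ has constant rank near }\theta_*^\flat .
\end{equation}

\paragraph{The fast recursion.}
Let $g(\theta)$ be the tuple of lower blocks from Lemma~\ref{lem:split}, with $R=M-\Phi(\theta)$. At $\theta_*$ only the upper left block of $G$ is nonzero, so the derivatives of the $T_j$ do not contribute to $Dg(\theta_*)$. Off-diagonal blocks of $\theta$ affect $G^\flat$ only at second order. Hence $Dg(\theta_*)[X]=-HX^\flat$.

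Consider the steps with $t_k\in[t_*,t_*+\delta]$, where $\delta$ is small. Far enough along the sequence, they stay within $2\delta$ of $\theta_*$. Define
\[
x_k=g(\theta^{(k)})/\eta_k,\qquad \beta_*=\beta t_*^{L-2},\qquad y_k=\msign_{\beta_*}x_k .
\]
Lemmas~\ref{lem:mult} and~\ref{lem:split} give
\begin{equation}\label{eq:fast}
(\theta^{(k+1)}-\theta^{(k)})^\flat=\eta_k\,(y_k+O(\delta)),\qquad \frac{\eta_{k+1}}{\eta_k}\,x_{k+1}=x_k-Hy_k+O(\delta).
\end{equation}
For small $\beta>0$, the linearization $I-H/\beta_*$ of this recursion at zero is unstable. Light damping therefore does not remove the oscillations.

Since $g=D\Phi(\tilde\theta^\flat)^\top\tilde R^\flat$, statement \eqref{eq:range} implies $\dist(x_k,\range H)\le C\delta\|x_k\|$. So the seminorm $\|x\|_H=\ip{x}{H^+x}^{1/2}$ is comparable to $\|x\|$ on the iterates. Using $\ip{x_k}{y_k}\ge N(x_k)-C$, we get for small $\delta$
\[
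\|x_k-Hy_k+O(\delta)\|_H^2\le\|x_k\|_H^2-c\|x_k\|_H+C .
\]
Thus there are constants $c_0,K>0$, independent of $\delta$, such that
\begin{equation}\label{eq:absorb}
\|g(\theta^{(k+1)})\|_H\le\max\big(\|g(\theta^{(k)})\|_H-c_0\eta_k,\ K\eta_k\big).
\end{equation}
At the start of the window, $g\to g(\theta_*)=0$. After a transient of duration $o(1)$ we therefore have $\|x_k\|_H\le2K$. This bound persists as long as
\begin{equation}\label{eq:gamma0}
\eta_{k+1}\ge(1-\gamma_0)\eta_k,\qquad \gamma_0:=\min\big(\tfrac12,\tfrac{c_0}{2K}\big).
\end{equation}

Define the even convex function $\psi(x)=\sum_j\tr(x_j^\top x_j+\beta_*^2I)^{1/2}$, where $j$ runs over layers. As $\delta,\gamma\to0$, every limit of $m$ consecutive steps after the transient is an \emph{ideal orbit}, meaning that
\begin{equation}\label{eq:ideal}
x_{k+1}=x_k-Hy_k,\qquad y_k\in\partial\psi(x_k),\qquad x_k\in\range H,\qquad \|x_k\|_H\le2K .
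\end{equation}

\paragraph{An extra constraint for exact Muon.}
In case (ii), write $P=W_2^\flat$ and $Q=(W_1^\flat)^\top$ at $\theta_*$, and write $y=(U,V)$ for their updates. Both $P$ and $Q$ have full rank $r-a$, and $M^\flat=PQ^\top$. Hence
\[
H(U,V)=(wQ,\ w^\top P),\qquad w=UQ^\top+PV^\top .
\]
Let $\Pi_P,\Pi_Q$ be the orthogonal projectors onto the row spaces of $P,Q$. We claim that each limiting update satisfies
\begin{equation}\label{eq:real}
U^\top U=\Pi_Q,\qquad V^\top V=\Pi_P,\qquad U^\top PV^\top Q\text{ has real nonnegative eigenvalues}.
\end{equation}

First, for almost every $\xi$, all gradients $G_j(\theta^{(k)})$ have rank $r$. To see this, note that the set where they have rank $r$ is the complement of a proper algebraic set, so it has finitely many components. The Muon map is analytic on each. At one chosen point of each component, its Jacobian determinant is nonzero for all small $\eta$. So for small $\eta$ this determinant is nonzero almost everywhere, and preimages of null sets are null. We discard the resulting countable union of null sets of $\xi$.

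It follows that $g=(\tilde R\tilde Q,\tilde R^\top\tilde P)$ has both components of rank $r-a$, where the tildes denote the lower blocks from Lemma~\ref{lem:split}. Their polar factors $U,V$ have the row spaces of $\tilde Q,\tilde P$. With $Y=\tilde P^\top\tilde R\tilde Q$,
\[
U^\top\tilde PV^\top\tilde Q=|\tilde R\tilde Q|^+\cdot Y^\top|\tilde R^\top\tilde P|^+Y .
\]
This is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. Letting $\delta\to0$ proves \eqref{eq:real}. In case (ii) we include \eqref{eq:real} in the definition of an ideal orbit.

\begin{lemma}[No drift]\label{lem:nodrift}
In cases (i) and (ii), $\frac1m\sum_{k<m}y_k\to0$ as $m\to\infty$, uniformly over ideal orbits of length $m$.
\end{lemma}

\begin{proof}
Define
\[
\mathcal V(x)=\|x\|_H^2-\psi(x),\qquad D_k=\psi(-x_{k+1})-\psi(x_k)-\ip{y_k}{-x_{k+1}-x_k}.
\]
Convexity gives $D_k\ge0$. By \eqref{eq:ideal}, $\|x_{k+1}\|_H^2-\|x_k\|_H^2=-\ip{y_k}{x_k+x_{k+1}}$. Since $\psi$ is even,
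\[
\mathcal V(x_{k+1})=\mathcal V(x_k)-D_k .
\]
Hence $\sum_kD_k\le C$, uniformly in $m$. The admissible pairs $(x_k,y_k)$ form a compact set. So any continuous function of $(x_k,y_k)$ that vanishes when $D_k=0$ has averages tending to zero, uniformly over orbits.

\emph{Case (i).} Here $\psi$ is smooth. If $D_k=0$, then $-x_{k+1}$ minimizes $\psi-\ip{y_k}{\cdot}$, so $\nabla\psi(x_{k+1})=-y_k$. Thus the averages of $y_k+y_{k+1}$ tend to zero, and so do those of $y_k$.

\emph{Case (ii).} Here $\psi=N$. For $y=(U,V)$ put
\[
A=\hat P^\top U,\qquad B=V^\top\hat Q,\qquad\text{where }\hat P=\msign P,\quad \hat Q=\msign Q .
\]
We show that $D_k=0$ forces $A=B$ for $y=y_k$. In other words, the two updates are locked together.

If $D_k=0$, then $\ip{y}{x_{k+1}}=-N(x_{k+1})$. So $\ip{y}{Hy}=N(x_k)+N(x_{k+1})\ge N(Hy)$. It follows that $\ip{U}{wQ}=\|wQ\|_*$, and hence $U^\top wQ=|wQ|$ and $wQ=U|wQ|$. With $X=U^\top PV^\top Q$, these two identities read
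\[
Q^\top Q+X=|wQ|,\qquad PV^\top Q=UX .
\]
The first shows that $X$ is symmetric, so $X\succeq0$ by \eqref{eq:real}. The second then gives $\|PV^\top Q\|_*\le\tr X=\ip{U}{PV^\top Q}$. So $U$ maximizes $\ip{\cdot}{PV^\top Q}$ over all contractions. By symmetry, $V$ maximizes $\ip{\cdot}{QU^\top P}$.

On matrices with $Y=\Pi_PY\Pi_Q$, the form $(Y,Y')=\ip{Y}{|P|\,Y'\,|Q|}$ is an inner product. Both maximal values equal $(A,B)$. Comparing $U$ with the contraction $\hat PB$ gives $(B,B)\le(A,B)$. Comparing $V$ with $\hat QA^\top$ gives $(A,A)\le(A,B)$. Adding, $(A-B,A-B)\le0$, so $A=B$.

The averages of $A-B$ therefore tend to zero. So do those of $Hy_k=x_k-x_{k+1}$. It remains to check that the linear map $y\mapsto(Hy,A-B)$ is injective on $\{U=U\Pi_Q,\ V=V\Pi_P\}$. If $Hy=0$, then $\|w\|_F^2=\ip{y}{Hy}=0$. If also $A=B$, then
\[
0=\hat P^\top w\hat Q=A|Q|+|P|A .
\]
Pairing with $A$ gives $A=B=0$. Then $w\hat Q=U|Q|$ and $w^\top\hat P=V|P|$ vanish, so $U=V=0$.
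\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given $\omega>0$, choose $m$ so that all ideal orbits of length $m$ have average update smaller than $\omega$ in norm. By compactness, for small $\delta$ and far enough along the sequence, any $m$ consecutive actual steps after the transient have average $y_k$ of norm at most $2\omega$. Within such a group, $\eta_k$ varies by a factor $1+O(m\gamma)$. Summing the first equation of \eqref{eq:fast} and passing to the limit gives
\[
\|\bar\theta^\flat(t_*+\delta)-\bar\theta^\flat(t_*)\|\le(2\omega+C\delta)\,\delta
\]
for all small $\delta$. So the Lipschitz curve $\bar\theta^\flat$ has right derivative zero throughout the phase, and is constant there.
\end{proof}

\section{Why the layers align from almost every initialization}\label{sec:align}

We now prove Theorem~\ref{thm:align}. In this section $G_j$ and $\Omega_j$ are always formed with $R=M$. From Section~\ref{sec:after} we use only the definitions and Lemmas~\ref{lem:mult} and~\ref{lem:split}.

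\subsection{Almost no trajectory is trapped at a discontinuity}

The velocity $b_j$ does not depend on $W_j$, so $b$ is divergence free wherever it is smooth. We use the principle, going back to Aizenman \cite{aizenman}, that volume-preserving flows avoid sufficiently small sets.

\begin{lemma}\label{lem:flow}
For almost every initial point, \eqref{eq:flow} has a unique solution on $[0,\infty)$. Along it, all $G_j$ have rank $r$ except at isolated times. The time-$t$ maps are injective and preserve Lebesgue measure.
\end{lemma}

\begin{proof}
Choose $i$ with $d_i=r$ and set $\phi=\det\Omega_i$. This polynomial is nonzero because $\rank M\ge r$. It is affine in each single entry of $\theta$, since changing one entry changes $\Omega_i$ along a rank-one matrix. Let $\Lambda^r$ denote the matrix of $r\times r$ minors. By the Cauchy--Binet formula, for every $j$,
\[
\phi=\ip{\Lambda^rW_j}{\Lambda^rG_j}.
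\]
This has three consequences. If $\phi\ne0$, all $G_j$ have rank $r$, and $b$ is analytic nearby. If $\rank G_j<r$, then $\nabla_{W_j}\phi=0$. If $\rank G_j<r-1$, then $\Lambda^rG_j$ vanishes to second order, so $\nabla\phi=0$.

By the second consequence, every solution satisfies $\dot\phi=\nu(\theta)$, where $\nu=\ip{\nabla\phi}{b}$. Near any point $\theta_*$,
\begin{equation}\label{eq:nu}
|\nu(\theta)-\nu(\theta_*)|\le C\|\theta-\theta_*\|.
\end{equation}
Indeed, the $j$-th term of $\nu$ is either analytic near $\theta_*$, or pairs the bounded $b_j$ with a polynomial that vanishes at $\theta_*$.

Write $\Lambda^rG_j=\phi_j\Psi_j$, where $\phi_j$ is the greatest common divisor of the polynomial entries. The algebraic set $\mathcal S_0=\bigcup_j\{\Psi_j=0\}$ has codimension at least two. Define the closed set $\mathcal S=\mathcal S_0\cup\{\phi=\nu=0\}$.

Take $\theta_*\notin\mathcal S$ with $\phi(\theta_*)=0$. Then $\nabla\phi(\theta_*)\neq0$, so each $G_j(\theta_*)$ has rank at least $r-1$. Where $\rank G_j=r$, the rank-one matrix $\Psi_j$ gives the Pl\"ucker coordinates of the row and column spaces of $G_j$. Since $\Psi_j(\theta_*)\ne0$, these $r$-dimensional spaces extend analytically to a neighborhood of $\theta_*$. In analytic orthonormal bases for them, $G_j$ becomes an $r\times r$ matrix $\Gamma_j$.

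On either side of the hypersurface $\{\phi=0\}$, the sign of $\det\Gamma_j$ is constant. There, $\msign\Gamma_j$ maximizes $\ip{\cdot}{\Gamma_j}$ over the corresponding component of the orthogonal group. This maximizer is still unique and nondegenerate at $\theta_*$, because at most one singular value vanishes, so that $\sigma_\mu+\sigma_{\mu'}>0$ for $\mu\ne\mu'$. Hence $b$ extends analytically to $\theta_*$ from each side.

By \eqref{eq:nu}, the two extensions have the same nonzero normal component on the hypersurface. So solutions cross it at isolated times, and they are unique both forward and backward. Volume is preserved, since both fields are divergence free and their fluxes through the hypersurface agree.

We thus have an injective volume-preserving flow, defined up to the time $T_*$ at which a trajectory reaches $\mathcal S$. Consider
\[
f=|\phi|^{-1/2}+\dist(\cdot,\mathcal S_0)^{-1}.
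\]
The second term is locally integrable by the codimension bound. For the first, write $\phi=z\,p_1+p_0$ in one coordinate $z$. Integrating over a bounded interval of $z$ gives at most $C\max(|p_0|,|p_1|)^{-1/2}$. One of $p_0,p_1$ is a nonzero polynomial that is affine in each remaining variable, so induction shows local integrability.

By volume preservation and Fubini's theorem, $\int_0^{\min(t,T_*)}f(\theta(s))\,ds<\infty$ for all finite $t$, for almost every initial point. Suppose $T_*<\infty$. Then either $\dist(\theta(s),\mathcal S_0)\le C(T_*-s)$, or, by \eqref{eq:nu}, $|\phi(\theta(s))|\le C(T_*-s)^2$. In both cases the integral diverges. So $T_*=\infty$ almost everywhere.
\end{proof}

\subsection{No mode is left behind}\label{sec:rank}

Fix a solution from Lemma~\ref{lem:flow} and a positive integer $p\ge\|\theta(0)\|$. Put $\rho=t+p$, $\tau=\log\rho$ and $Z=\theta/\rho\in\mathbb B$. Then
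\begin{equation}\label{eq:fw}
\frac{dZ}{d\tau}=b(Z)-Z,\qquad \frac{d}{d\tau}h(Z)=\gap(M,Z)\ge0 .
\end{equation}
The gap is integrable and Lipschitz in $\tau$, so it tends to zero. The set $\mathcal Z$ of limit points of $Z$ is therefore a compact connected set of stationary points.

\begin{lemma}\label{lem:stat}
If $Z$ is stationary, then $(M,Z)$ is a split point of some order $a\le r$. The upper block of $Z_j$ is an isometry and equals $b_j(Z)$. The nonzero eigenvalues of $\Omega_0$ are $a$ of the nonzero singular values of $M$, and $h(Z)$ is their sum.
\end{lemma}

\begin{proof}
Stationarity means $\ip{Z_j}{G_j}=\|G_j\|_*$ for each $j$. So $Z_j=\msign G_j+Z_j^\flat$ with $G_j^\top Z_j^\flat=0$ and $Z_j^\flat G_j^\top=0$. Therefore
\[
\Omega_{j-1}=G_j^\top Z_j=|G_j|,\qquad \Omega_j=Z_jG_j^\top=|G_j^\top| .
\]
Let $F_j=\range\Omega_j$. Then $Z_j$ maps $F_{j-1}$ isometrically onto $F_j$, and maps $F_{j-1}^\perp$ into $F_j^\perp$. Since $\Omega_0=M^\top\Phi$ and $\Omega_L=\Phi M^\top$ are symmetric, we get $M^\top F_L=F_0$ and $MF_0=F_L$. So $M$ is block diagonal. On $F_0$ it has the polar decomposition $M=\Phi\,\Omega_0$, which identifies the eigenvalues. Finally, $h=\tr\Omega_0$.
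\end{proof}

By connectedness, the order $a$ and the selected singular values are constant on $\mathcal Z$. The next lemma is what rules out saddle-to-saddle dynamics.

\begin{lemma}\label{lem:fullrank}
The order of the points of $\mathcal Z$ is $r$.
\end{lemma}

\begin{proof}
Suppose $a<r$. Let $s_+$ be the smallest nonzero singular value of $M$. Near $\mathcal Z$, let $\tilde h$ be the sum of the eigenvalues of $\Omega_0$ of modulus less than $s_+/2$. It measures the correlation of the lagging modes with the target. It is smooth, it is locally homogeneous of degree $L$, and it vanishes on $\mathcal Z$.

All the $\Omega_j$ have the same nonzero eigenvalues, and $\Omega_{j-1}=G_j^\top W_j$. So, in the notation of Lemma~\ref{lem:split},
\[
(\nabla_{W_j}\tilde h)^\top=\Pi_{j-1}G_j^\top=T_{j-1}^{-1}(0\oplus g_j^\top)T_j .
\]
Within distance $\delta$ of a point of $\mathcal Z$, this gives $\nabla_{W_j}\tilde h=(0\oplus g_j)+O(\delta\|g_j\|)$. Also $b_j^\flat=\msign g_j+O(\delta)$. Hence, close to $\mathcal Z$,
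\begin{equation}\label{eq:lag1}
\ip{\nabla\tilde h}{b}\ge\tfrac12N(\nabla\tilde h).
\end{equation}

Next we bound $\tilde h$ by its gradient. Multiplying out gives $G_1^\top G_2^\top\cdots G_L^\top=\Omega_0^{L-1}M^\top$. Since $\Pi_{j-1}G_j^\top=G_j^\top\Pi_j$,
\[
(\Pi_0G_1^\top)(\Pi_1G_2^\top)\cdots(\Pi_{L-1}G_L^\top)=\Pi_0\,\Omega_0^{L-1}M^\top .
\]
Let $\zeta\neq0$ be one of the small eigenvalues of $\Omega_0=M^\top\Phi$, with unit eigenvector $z$, possibly complex. Then $z=M^\top z'$ for some $z'$ with $\|z'\|\le1/s_+$. Applying the last identity to $z'$ gives $|\zeta|^{L-1}\le N(\nabla\tilde h)^L/s_+$. Therefore
\begin{equation}\label{eq:lag2}
N(\nabla\tilde h)\ge c\,|\tilde h|^{1-1/L}.
\end{equation}

Let $\ell(t)=\rho^L\tilde h(Z)$. By homogeneity, $\dot\ell=\rho^{L-1}\ip{\nabla\tilde h(Z)}{b}$. For large $t$, \eqref{eq:lag1} and \eqref{eq:lag2} give
\[
\dot\ell\ge c\,|\ell|^{1-1/L}.
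\]
At almost every time, $\rank G_j=r>a$, so $g_j\ne0$ and $\dot\ell>0$. Thus $\ell$ vanishes at most once, and $\operatorname{sign}(\ell)|\ell|^{1/L}$ grows at rate at least $c/L$. It follows that $\liminf\ell/\rho^L>0$. This contradicts $\tilde h(Z)\to0$.
\end{proof}

\subsection{The top modes win, at a rate set by the spectral gap}

By Lemma~\ref{lem:fullrank}, the field in \eqref{eq:fw} is analytic near $\mathcal Z$. So $\mathcal Z$ is invariant in both time directions. On $\mathcal Z$ we have $b(Z)-Z=-Z^\flat$ and $\|Z\|_F^2=Lr+\|Z^\flat\|_F^2$, so $\|Z^\flat\|_F^2$ is proportional to $e^{-2\tau}$. Boundedness backward in time forces $Z^\flat=0$. Thus $\mathcal Z$ consists of equilibria.

At such an equilibrium, Lemma~\ref{lem:stat} provides orthonormal bases in which $Z_j=I_r\oplus0$ and $M=\Sigma\oplus M^\flat$. Here $\Sigma=\diag(\sigma_\mu)$ lists the selected singular values. The flow commutes with the compact group of maps $W_j\mapsto O_jW_jO_{j-1}^\top$, where the $O_j$ are orthogonal and $O_LMO_0^\top=M$. The equilibria with a given list of singular values form one orbit $\mathcal O$ of this group. For the top list, $\mathcal O=\mathcal A$.

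\paragraph{Linearization.}
Write a perturbation in blocks $X_j^{11},X_j^{12},X_j^{21},X_j^{22}$. By the product rule and \eqref{eq:dpolar}, $Y=Db[X]$ has $Y_j^{22}=0$, does not depend on the $X_j^{22}$, and splits into three parts.
\begin{itemize}
\item \emph{Hidden directions.} For $1\le j<L$, we have $Y_j^{21}=(X_{j+1}^{12})^\top$ and $Y_{j+1}^{12}=(X_j^{21})^\top$. The eigenvalues are $\pm1$.
\item \emph{Input and output directions.} We have $Y_L^{21}=M^\flat(X_1^{12})^\top\Sigma^{-1}$ and $Y_1^{12}=\Sigma^{-1}(X_L^{21})^\top M^\flat$. This map is symmetric. Its nonzero eigenvalues are $\pm s'/\sigma_\mu$, where $s'$ is a nonzero singular value of $M^\flat$.
\item \emph{Selected directions.} The variation of $G_j^{11}$ is $\sum_{i>j}(X_i^{11})^\top\Sigma+\Sigma\sum_{i<j}(X_i^{11})^\top$. The image $Y^{11}$ is always skew-symmetric. On skew-symmetric tuples, $Y_j^{11}=-\sum_{i\ne j}X_i^{11}$, with eigenvalue $1$ when $\sum_iX_i^{11}=0$ and eigenvalue $1-L$ on constant tuples. The map is invertible on skew-symmetric tuples, so it is diagonalizable and its remaining eigenvalue is $0$.
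\end{itemize}
So $Db-I$ is diagonalizable, with eigenvalues among
\[
0,\quad -1,\quad -2,\quad -L,\quad -1\pm s'/\sigma_\mu .
\]
The eigenvectors of $Db$ with eigenvalue $1$ in the first and third parts are exactly the infinitesimal rotations of the hidden spaces.

\paragraph{Removing the symmetry.}
We use the slice reduction of \cite{krupa}. Let $\mathcal N$ be a small disc normal to $\mathcal O$ at an equilibrium $Z_*$. On $\mathcal N$, split the vector field smoothly into a part tangent to $\mathcal N$ and an infinitesimal group motion. By equivariance, solutions near $\mathcal O$ have the form $Z(\tau)=O(\tau)\cdot z(\tau)$, where $z$ follows the part tangent to $\mathcal N$. The Frobenius distance from $Z$ to $\mathcal O$ is $\|z-Z_*\|_F$. The linearization for $z$ is $Db-I$ modulo the tangent space of $\mathcal O$, which lies in its kernel. Finitely many charts of the form (piece of $\mathcal O$)$\,\times\,\mathcal N$ cover a neighborhood of $\mathcal O$. So a behavior of this distance that occurs only for a null set of $z$ occurs only for a null set of $Z$.

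We apply two standard facts about an equilibrium of a smooth vector field \cite{shub,hartman}. If the linearization has a positive eigenvalue, the orbits that stay in a small neighborhood lie in a submanifold of positive codimension. If it is diagonalizable with real eigenvalues, the largest being $-\lambda'<0$, then nearby orbits converge as $O(e^{-\lambda'\tau})$. They do so at exactly this order outside a submanifold of positive codimension. By Lemma~\ref{lem:flow}, and a countable union over $p$ and over integer times, these exceptional sets come from a null set of initial points.

\begin{proof}[Proof of Theorem~\ref{thm:align}]
(a) If $\mathcal O\ne\mathcal A$, then $s'>\sigma_\mu$ for some pair, so there is a positive eigenvalue. There are finitely many such orbits, so $\mathcal Z\subset\mathcal A$ for almost every initial point. On $\mathcal A$ we have $s'/\sigma_\mu\le s_{r+1}/s_r<1$. The kernel of $Db-I$ is then exactly the tangent space of $\mathcal A$, and all other eigenvalues are at most $-\lambda$. If $s_{r+1}>0$, the value $-\lambda>-1$ is attained. The claim follows since $e^\tau=t+p$ and $\theta/t=Z+O(1/t)$.

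(b) Put $P=W_2$ and $Q=W_1^\top$. The derivative
\[
\tfrac{d}{dt}(P^\top MQ)=|MQ|+|M^\top P|
\]
is symmetric. Hence $J=P^\top MQ-Q^\top M^\top P$ is conserved, also before alignment. It is a matrix version of the angular momentum found in \cite{rhee}. For almost every initial point, $\rank J=2\min(n,\lfloor d_1/2\rfloor)>n$.

Let $\Pi$ be the orthogonal projector onto $\ker P$. Then $\Pi J=-\Pi Q^\top M^\top P$. Since $I-\Pi$ has rank at most $n$, the norm $\|\Pi J\|$ lies between the $(n+1)$-st singular value of $J$ and $\|J\|$. By (a), all $n$ singular values of $P$ and of $Q$ are asymptotic to $t$, and $M$ is invertible. So $\|\Pi J\|\asymp t^2\sin\chi$, and $\sin\chi\asymp t^{-2}$.
\end{proof}

\section{A warm-up and annealing schedule}\label{sec:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In the last phase, $a=0$ and $g=G$. The derivation of \eqref{eq:absorb} holds for every $\beta\ge0$ and does not use (i) or (ii). Its constants are uniform over the compact set of global minimizers of norm at most $T$. Define $\gamma_0$ from these constants by \eqref{eq:gamma0}.

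Apply Section~\ref{sec:osc} with $t_*=T-\delta/2$. The transient ends before time $T$. The annealing steps have total length $O(\gamma/\gamma_0)=o(1)$, so they stay in the window. They satisfy \eqref{eq:gamma0}, so $\|G(\theta^{(k)})\|\le C\eta_k$ from then on.

The iterates therefore converge geometrically to a critical point within $o(1)$ of $\bar\theta(T)$. Near $\bar\theta(T)$, the map $\Phi$ is a submersion onto the rank-$r$ matrices, among which the truncated SVD is an isolated critical point. So the limit is a global minimizer. In cases (i) and (ii), $\bar W_j(T)=E_jS(T)E_{j-1}^\top$, and hence
\[
\bar W_{j+1}^\top\bar W_{j+1}=E_jS(T)^2E_j^\top=\bar W_j\bar W_j^\top\qquad\text{at time }T. \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} places no relation between $\alpha$ and $\gamma$. For a given accuracy and confidence we may therefore fix $\gamma$ and let $\alpha\to0$. The warm-up $\eta_k=\gamma t_k$ reaches time $T$ in $\lceil\log(T/\alpha)/\log(1+\gamma)\rceil$ steps. So for a fixed problem of any depth, a smaller initialization costs only logarithmically many extra steps.

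\paragraph{Limitations.}
For exact Muon outside case (ii), we determine the trajectory of the model and show that each mode is balanced until it saturates. We do not prove that it stays balanced afterward. This leaves open depth $L\ge3$, two-layer models with nonzero final residual, and over-parameterized rectangular two-layer models, for which our proof needs $\beta>0$. Theorem~\ref{thm:main} is asymptotic and gives no rate in $\alpha$ or $\gamma$. Assumption \eqref{eq:assume} excludes targets whose rank is below the narrowest width. We do not treat momentum, minibatch noise or Newton--Schulz iterations.

\end{document}
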